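# Stability of Slotted Aloha with Two-Stage Exponential Backoff and Periodic Markovian Arrivals Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability region of a buffered slotted Aloha network with $K$-exponential backoff is usually approximated, because the queues interact. We show that no general exact method exists. Consider $n$ nodes on one collision channel, with cutoff stage $K=2$ and independent discrete-time Markovian arrival processes (D-MAPs) that have a common period and specified initial states. For a certain fixed, very large $n$, no algorithm can decide from the transmission probabilities, the backoff factor and the arrival matrices whether the network is stable. This remains true when the total load is below any prescribed positive bound. Moreover, a stable and a transient network of this kind can share all protocol parameters and all average arrival rates. The proof first uses the timing of arrivals to impose approximate drifts on the queues. It then uses the symmetry between identical saturated nodes to run a counter machine on these inexact, noisy drifts.

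**Index Terms.** Exponential backoff, Markovian arrival process, random access, slotted Aloha, stability region, undecidability.

## I. Introduction

Nodes that share a channel by random access affect one another only through collisions. The first question about such a network is whether its queues are stable under the offered traffic. The question is hard because the service of each queue depends on which other queues are empty. Exponential backoff adds memory to this interaction: a node divides its transmission probability by a factor $r$ after each collision, up to a cutoff stage $K$, and restores it after a success.

Without backoff, the two-node stability region was found in [2], [3]. Szpankowski [4] characterized stability for any number of nodes through stationary probabilities of smaller systems. These probabilities depend on more than the average arrival rates and are unknown in general. Bordenave, McDonald and Proutiere [5] gave an explicit approximation that is exact in a many-node limit.

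With backoff, Håstad, Leighton and Rogoff [6] proved that superlinear polynomial backoff is stable at every total load below one, while untruncated binary exponential backoff is not. Goldberg and Lapinskas [7] showed that every backoff protocol is unstable in the infinite-population model. Analyses of finite cutoffs commonly decouple the nodes [8], although mean-field predictions can fail in metastable regimes [9].

Farhadi and Ashtiani [1] considered a finite network with $K$-exponential backoff, unequal transmission probabilities and independent D-MAPs. They approximated it by coupled quasi-birth-death (QBD) processes, obtained an algorithm for the stability region, and found that only average arrival rates matter in their model. This leaves two questions about the network itself. Is there an exact algorithm, however slow? Do the average rates determine the answer?

Undecidability is known for systems whose interactions are part of the instance. Gamarnik [10] proved it for constrained random walks and generalized priority policies. Gamarnik and Katz proved it for deterministic priority networks [11] and for the Skorokhod problem [12], in both cases from a given initial state. In [12] they identify two obstacles to treating positive recurrence: noise must be controlled forever, and initial states that encode no computation must be handled. Stationarity of signed ReLU Hawkes processes was recently shown to be undecidable [13]. A single collision channel, however, has no routes, priorities or interaction matrix in which to write a program. Every transmission interferes with every other, and arrivals receive no feedback.

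In this paper we answer both questions in the negative. All results concern $K=2$, a large backoff factor, and periodic D-MAPs started in specified states. Our contributions are as follows.

1) We show that, with the help of auxiliary nodes, arrival timing can give a set of queues a prescribed drift for each pattern of empty buffers. This holds up to a common scale, correction terms and an arbitrarily small error. For an empty queue, the drift is prescribed within a factor of 32 (Theorem 1).

2) We prove that stability is undecidable for a fixed, very large number of nodes and arbitrarily small total load. Each instance either is positive recurrent, or is transient with a positive probability of linear backlog growth (Theorem 4).

3) We show that both outcomes occur with identical protocol parameters and identical average arrival rates (Theorem 4).

Several ingredients are borrowed. Reduction from counter machines follows [10]–[12], and storing an integer as a logarithm is standard for hybrid automata [14]. Velocities defined by saturated subsystems come from [15]. Our clock is modeled on the expanding oscillations of [16], and channel capture by one node is central to [6].

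Section II specifies the network. Section III constructs networks with prescribed drifts, and Section IV describes their trajectories. Section V gives the reduction, and Section VI concludes.

## II. Network Scenario

We use the model of [1]. Time is slotted, and $n$ nodes with infinite buffers share one channel.

*1) The arrival process:* Node $i$ is fed by a finite irreducible Markov chain with transition matrix $D_{0,i}+D_{1,i}$. Transitions in $D_{1,i}$ bring one packet, and those in $D_{0,i}$ bring none. The chains are independent, and each has a specified initial state. The average arrival rate is $\lambda_i$. A packet can be transmitted in its arrival slot.

*2) The service process:* A non-empty node $i$ at stage $b\in\{0,1,2\}$ transmits with probability $p_i/r^b$. A lone transmission succeeds and resets the stage to $0$. In a collision, every transmitter moves to stage $\min(b+1,2)$. A node at stage $2$ is *asleep*, and a non-empty node at stage $0$ or $1$ is *awake*.

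*3) Stability:* Our networks are *framed*: there is an integer $L$ such that every arrival chain is in its initial state exactly at the multiples of $L$. We call these times *checkpoints*. At checkpoints, the queue lengths $Q_i$ and the stages form a Markov chain with bounded increments.

The network is *stable* if this chain reaches the empty state in finite expected time from every state. It is *divergent* if the chain is transient and, started empty, satisfies $\liminf_t \sum_i Q_i(t)/t>0$ with positive probability. Every instance in our reduction is stable or divergent. The result therefore also holds when stability means balanced input and output rates, as in [1].

## III. Networks with Prescribed Drifts

Take $m$ *data nodes*, divided into classes $1,\dots,d$, and let $j(i)$ be the class of node $i$. The *support* of a state is its set of non-empty data nodes.

A *drift table* $F$ assigns a rational number $F_i(S)$ to every data node $i$ and every set $S$ of data nodes. We require that $F_i(S)=F_{i'}(S)$ when $i,i'\in S$ have the same class, and that $F_i(S)\ge0$ when $i\notin S$. Put
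$$F_i^+(S)=F_i(S)\ \text{ for } i\in S,\qquad F_i^+(S)=32F_i(S)\ \text{ for } i\notin S.$$

The idea for realizing $F$ is that an empty node transmits soon after its packets arrive, whereas a backlogged node can be kept asleep. Scheduled collisions can therefore detect the support.

Let $T$ be a large integer and set
$$p=T^{-4},\qquad r=T^{100},\qquad R=Tr/p .$$
Data node $i$ has $p_i=j(i)p$. We add *control nodes*, all with initial transmission probability $1$: a node $h_i$ for each data node, nodes $g_S$ and $a_S$ for each set $S$, and one node $z$. Thus $n=2m+2^{m+1}+1$.

Let $\kappa_j=\frac1{d+1}\sum_{k=0}^d(1-2^{-jk})$. The Vandermonde matrix $(2^{-jk})_{0\le j,k\le d}$ is invertible. Hence, for a small rational $c>0$, we can compute positive rational probability vectors $\pi_S$, close to uniform, such that
$$\sum_{k=0}^d\pi_S(k)(1-2^{-jk})=\kappa_j+\frac{cF_i(S)}{j^2}\qquad(i\in S,\ j=j(i)).\tag{1}$$

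A *burst* is a run of arrivals in consecutive slots. A *round* $(v,v',\ell)$ is a window of $R$ slots, at whose start node $v$ receives a burst of $\ell$ packets and node $v'$ receives one packet. We say that $v$ *inhibits* $v'$ when we schedule $\lceil T/p_v^3\rceil$ rounds $(v,v',r)$. Typically this puts $v'$ to sleep if $v$ is empty, and leaves the status of $v'$ unchanged if $v$ is asleep.

A frame consists of five segments.

1. *Delivery.* Each data node $i$ in turn receives a burst of
$$W_i=\lfloor p_i^2r^2(T^2/2-\kappa_{j(i)}T)\rfloor$$
packets, extended by one packet with probability $1/2$, at the start of a window of $\lceil2W_i/p_i\rceil$ slots. Then each control node in turn has a window of $T^6r$ slots. In it, the node receives a burst, with a random last packet, that brings its mean number of arrivals per frame to $T^6r$.

2. *Logic.* First, each data node $i$ inhibits $h_i$. Next, each $g_S$ is inhibited by every $i\in S$ and by every $h_i$ with $i\notin S$. Then each $g_S$ inhibits $a_S$. Finally, for all $S$ and $i$ there is a *release round* $(g_S,i,\ell)$. Here $\ell=\lfloor16cF_i(S)r/j(i)^2\rfloor$ if $i\notin S$, and $\ell=0$ otherwise.

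3. *Loading.* Each $a_S$ in turn draws $k$ from $\pi_S$ and receives a burst of $\lfloor kr(\ln2)/p\rfloor$ packets, in a window of $dr/p$ slots.

4. *Free period.* There are $Tr^2$ slots without arrivals.

5. *Clearing.* Node $z$ receives a burst of $R$ packets at the start of a window of $2R$ slots.

These arrivals are independent irreducible D-MAPs with rational entries. The state of an arrival chain is the position in the frame, together with $k$ during the loading window of $a_S$.

Put $u=cp^2Tr^2$ and $X_i=Q_i/u$. Let $H$ be the total backlog of the control nodes. A state is *clean* if $H=0$ and no data node is awake. With $I$ denoting an indicator, define
$$\Psi=4H/r^{3/2}+2I(\text{not clean}).$$
Write $\mathcal Df$ for the expected change of $f$ over one frame.

**Theorem 1.** *Given $F$ and a rational $\varepsilon>0$, one can compute $T_0$ such that the following hold for every $T\ge T_0$.*

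*(a) For each data node there are functions $Z_i^-$ and $Z_i^+\ge0$ of $(Q_i,\Psi)$ with bounded increments. They differ from $X_i$ by at most a constant times $1+H$. In every state with support $S$,*
$$\mathcal D\Psi\le\varepsilon-I(\text{not clean}),\qquad \mathcal DZ_i^-\ge F_i(S)-\varepsilon,\qquad \mathcal DZ_i^+\le F_i^+(S)+\varepsilon.\tag{2}$$

*(b) Data nodes of one class have the same $p_i$. Each receives in a frame a fixed number of packets, depending only on its class, and one more with probability $1/2$.*

*(c) The empty state is reachable from every state. From it one can reach states in which a chosen data node has arbitrarily many packets and all other nodes are empty.*

*(d) The numbers $r$, $p_i$ and $\lambda_i$ depend only on $T$ and the classes, and $\sum_i\lambda_i<\varepsilon$.*

*Proof:* See the Appendix. ∎

## IV. Trajectories of Long Queues

From now on, time is counted in frames and $S_t$ is the support at time $t$. The size of a data node means its $X_i$. Let $N$ be large and $\Delta=N^{0.01}$. "With high probability" (w.h.p.) means with probability $1-O(N^{-k})$ for every $k$, uniformly over the admissible initial states.

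In Sections IV and V, constants in $O$, $\Omega$ and $\Theta$ may depend on the network. In contrast, $O_F(\varepsilon)$ denotes a quantity bounded by $\varepsilon$ times an explicit function of $F$. We fix $\varepsilon$ so that these quantities are as small as the arguments require. Such an $\varepsilon$ is computable from $F$.

By Azuma's inequality, a martingale with bounded increments changes by more than $\varepsilon(t-s)+\log^2N$ between times $s$ and $t$ with probability $\exp(-\Omega(\log^2N))$. Apply this to the martingale parts of $\Psi$ and $Z_i^\pm$, for all $s\le t\le N^2$. The first inequality in (2) shows that w.h.p. $H=O(\log^2N)$ from a time $t_0=O(H(0)+\log^2N)$ until $N^2$. The other two then give, for $t_0\le s\le t\le N^2$,
$$\begin{aligned}X_i(t)-X_i(s)&\ge\sum_{\tau=s}^{t-1}\big(F_i(S_\tau)-2\varepsilon\big)-O(\log^2N),\\ X_i(t)-X_i(s)&\le\sum_{\tau=s}^{t-1}\big(F_i^+(S_\tau)+2\varepsilon\big)+O(\log^2N).\end{aligned}\tag{3}$$
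When $H(0)\le\Delta$, the frames before $t_0$ change each queue by only $O(\Delta)$.

An error of $\varepsilon$ per frame is too large for an unbounded computation. We next show that in suitable situations the error is exactly reproducible.

A *phase* is a pair $P\subseteq U$ of sets of data nodes such that, with $w=F(U)$:

- **(P1)** $F(S)=w$ whenever $P\subseteq S\subseteq U$. Moreover, $w_i\ne0$ on $P$, $w_i>0$ on $U\setminus P$, and $w_i=0$ outside $U$.
- **(P2)** $\sum_{i\notin U}F_i^+(S)\le-1/2$ whenever $P\subseteq S\not\subseteq U$.

Nodes with $w_i<0$ are called *falling*.

**Theorem 2.** *Each phase has a velocity vector $\omega$. It equals $w+O_F(\varepsilon)$ on $U$, vanishes outside $U$, and takes exactly the same value at nodes of $U$ in the same class.*

*Suppose that initially the nodes of $P$ have size at least $N^{0.1}$, while $H$ and the nodes outside $U$ are at most $\Delta$. Let $\tau$ be the first time a falling node holds at most $L$ packets, capped at $N^2$. Then w.h.p.*
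$$|X_i(t)-X_i(0)-\omega_it|\le t^{0.6}+N^{0.02}\qquad\text{for all } i \text{ and } t\le\tau,\tag{4}$$
*and at time $\tau$ both $H$ and the nodes outside $U$ are at most $\Delta$.*

*Proof:* As long as the nodes of $P$ are non-empty, sum the upper bound in (3) over $i\notin U$. By (P1) and (P2), at most $4m\varepsilon t+O(\Delta)$ checkpoints before $t$ have support not contained in $U$. The lower bound in (3) then gives
$$X_i(t)\ge X_i(0)+(w_i-O_F(\varepsilon))t-O(\Delta)\qquad(i\in U).$$
So no node of $P$ empties before $\tau$. From a time $O(\Delta)$ until $\tau$, every node of $U$ begins each frame with more than $L$ packets. During that period the network coincides with the one in which $U$ is saturated.

The state of the saturated network consists of all stages and the queue lengths outside $U$. Exactly one such state is clean and has support $U$. At every other state, (2) and (P2) show that the nonnegative function $\Psi+\sum_{i\notin U}Z_i^+$ has drift at most $-1/4$. Its increments are bounded. Hence the special state is reached within $O(\Delta)$ frames w.h.p., and its return times have exponential tails.

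The excursions from this state are independent and identically distributed. Define $\omega_i$ as the mean change of $X_i$ in an excursion divided by the mean length of an excursion. Bernstein's inequality gives (4). W.h.p. the first $N^2$ excursions are all shorter than $\log^2N$. Since $\tau=\Omega(N^{0.1})$, this gives the assertion at time $\tau$.

In the saturated network $F_i^+=F_i$ on $U$, so (3) and the count above give $\omega_i=w_i+O_F(\varepsilon)$. Finally, exchanging two saturated nodes of one class preserves the transition law and fixes the special state. Their mean departures per excursion are therefore equal, and so are their mean arrivals. ∎

Equal velocities preserve the difference between two queues, apart from noise. We also need to know that this noise is present.

**Lemma 1.** *Let $i,i'$ be data nodes of one class, and let $\tau$ be the first time one of them holds at most $L$ packets.*

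*(i) W.h.p., $X_i-X_{i'}$ changes by $O(N^{0.55})$ up to time $\min(\tau,O(N))$.*

*(ii) If both start with size $\Omega(N)$, the probability that $\tau<\infty$ and both are below $N^{0.4}$ at time $\tau$ is $O(N^{-0.1})$.*

*Proof:* For (i), treat both nodes as saturated. In any two consecutive slots, with probability bounded below, both transmit twice and end at stage $2$. So the gaps between slots with equal stages have exponential tails. Over each gap, the difference of their departures is conditionally symmetric. It is thus a martingale difference with exponential tails. The difference of their arrivals is a centered random walk. Bernstein's inequality for martingales gives (i).

For (ii), saturate $i$, and let $\tau'=\Omega(N)$ be the first time $i'$ holds at most $L$ packets in this modified network. The modified network is independent of the arrivals to $i$. Conditionally on it, the number of these arrivals by time $\tau'$ is a constant plus a $\mathrm{Binomial}(\tau',1/2)$ variable. It lies in any given interval of length $O(N^{0.4})$ with probability $O(N^{-0.1})$. The two networks agree up to $\tau$, so this bounds the case in which $i'$ triggers $\tau$. The other case is symmetric. ∎

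## V. Undecidability of Stability

A two-counter machine has finitely many states and two nonnegative integer counters. In one move it changes its state and changes each counter by $-1$, $0$ or $1$, depending on its state and on which counters are zero. There is a fixed such machine $\mathcal M$ for which it is undecidable, given $x\ge1$, whether $\mathcal M$ halts from counters $(x,0)$ [17].

We build a drift table from $x$. Its data nodes form a *program*, which simulates $\mathcal M$, and a *clock*, which repeatedly erases and restarts the program.

### A. The program

Each instruction $q$ has a *marker* $\mu_q$, which is a class of one node. The first instruction has marker $\mu_0$. A *stack* $A$ is a class of three nodes $A_1,A_2,A_3$. When $X_{A_1}>X_{A_2}>X_{A_3}>0$, it stores two *cells*,
$$\text{lower}=X_{A_1}-X_{A_2},\qquad\text{upper}=X_{A_2}-X_{A_3},$$
and its *value* is $\log_4(\text{lower}/\text{upper})$.

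An instruction consists of *steps*. A step begins with a set $P$ of present nodes. It *pushes* some further nodes, giving a set $U$, and ends when the node that it *pops* has drained. In the table, $q'$ and $q''$ are the successors of $q$.

| Instruction $q$ | Steps |
|---|---|
| NOP | Pop $\mu_q$, push $\mu_{q'}$. |
| PUSH$(B_k)$ | Pop $\mu_q$, push $B_k,\mu_{q'}$. |
| MOVE$(A,B)$ | (1) Pop $A_3$. (2) Pop $A_2$, push $B_1$. (3) Pop $A_1$, push $B_2$. (4) Pop $\mu_q$, push $B_3,\mu_{q'}$. |
| TEST$(A,B)$ | (1) Pop $A_3$. (2) Pop $A_2$, push $B_1,\mu_{q'}$. (3) Pop $A_1$, push $B_2,\mu_{q''}$. (4) Race $\mu_{q'}$ against $\mu_{q''}$, push $B_3$. (5) Pop $\mu_q$. |
| HALT | One step, with no pop or push. |

In a race both markers have rate $-1$, and the one that outlasts the other is the successor. So step (5) has two versions. The destination $B$ of a TEST may be omitted.

In a step, the nodes of $U$ in the class of the popped node have rate $-1$, and program nodes outside $U$ have rate $0$. The remaining nodes of $U$ have rate $\delta=1/(128m)$, with three exceptions. The marker $\mu_{q''}$ has rate $2\delta$ in step (3) of a TEST. The other two exceptions appear below.

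We first describe the behavior when each step has constant velocities as in Theorem 2, ignoring the error in (4). Cells not being read or written are then preserved exactly.

*Writing a value.* Three consecutive PUSH instructions fill a stack $B$. Give its class rates $\beta_1,\beta_2\in(0,\delta]$ in the first two. The second lasts about $\delta$ times as long as the first, so the value written is $\log_4(\beta_1/(\delta\beta_2))+O_F(\varepsilon)$. Any multiple of $1/2$ can be written in this way, up to $O_F(\varepsilon)$.

*Moving and testing.* Steps (2) and (3) of a MOVE or TEST exchange the two cells and multiply each by a ratio of velocities. A value $y$ thus becomes $e-y$, where $e$ depends only on the instruction. At the start of a race, the markers are about $\delta(\text{upper}+\text{lower})$ and $2\delta\cdot\text{lower}$. So a TEST finds the sign of $y$ whenever $|y|\ge1/4$, and the winner retains a fixed fraction of the larger cell.

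*Counters.* Each counter has stacks $C,C',C''$ and two subroutines. Subroutine $\mathrm{REF}_a$, for $a\in\{0,1\}$, is
$$\mathrm{MOVE}(C,C'),\quad \mathrm{MOVE}(C',C''),\quad \mathrm{TEST}(C'',C).$$
In steps (2) and (3) of its first MOVE, the class $C'$ has rates $4^aG$ and $G$, respectively, where $G$ is fixed below. The subroutine multiplies each cell by a factor between $G\delta^2/2$ and $G$. It acts on the value of $C$ by
$$y\mapsto e_a-y,\qquad e_a=a+O_F(\varepsilon).$$
Thus $\mathrm{REF}_0$ followed by $\mathrm{REF}_1$ adds $e_1-e_0$, and the opposite order subtracts exactly the same number. Two calls of $\mathrm{REF}_0$ leave the value unchanged.

A counter with initial content $k_0$ is initialized to $y_0=k_0-\frac12+O_F(\varepsilon)$. Whenever its content is $k$, its value is then
$$y_0+(k-k_0)(e_1-e_0)=(k-\tfrac12)(1+O_F(\varepsilon)),\tag{5}$$
however many operations have been performed. Between the two calls it is $(a+\frac12-k)(1+O_F(\varepsilon))$. Every tested value therefore has absolute value at least $1/3$, and the second call reveals whether the counter is zero.

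*Returning from a call.* For (5) to be exact, all callers must share one copy of each subroutine, with the same nodes present. The caller therefore writes its identity as values $\pm1$ in a fixed list of address stacks. Each exit of the subroutine leads to a binary tree of TESTs without destination, which reads and erases these stacks. Its leaves lead to the appropriate continuations, and unused leaves lead to HALT.

The program initializes the counters to $(x,0)$. It then simulates each move of $\mathcal M$ by two calls per counter, and enters HALT if $\mathcal M$ halts. Each exit of every TEST passes through two NOPs of its own. The instruction graph has no cycle of length at most two, and the nodes present on entry to an instruction depend only on that instruction.

Let $J$ bound the number of steps in the initialization and in each move, and set $G=3^J\delta^{-6}$. The input $x$ affects only the rates used in the initialization. In particular, the nodes and classes do not depend on $x$.

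### B. The clock

The clock has three classes, $\{o_1\}$, $\{o_2,o_2'\}$ and $\{o_3\}$, indexed modulo $3$. We call $o_2,o_2'$ the *twins*. A support is in *mode* $k\in\{1,2,3\}$ if it meets clock class $k$ but not clock class $k-1$. Otherwise it is in mode $0$.

Put $\Lambda=32G$, $\gamma_1=1$ and $\gamma_2=1/(4\Lambda)$. Put $\gamma_3=\Lambda$ if the program part of the support is the set $P$ of the HALT step, and $\gamma_3=16\Lambda$ otherwise.

By default, $F_i(S)=-1$ for $i\in S$ and $F_i(S)=0$ for $i\notin S$. There are three exceptions.

- In mode $k\ne0$, the nodes of clock class $k+1$ have rate $\gamma_k$.
- In mode $3$, if the program part of $S$ lies between the sets $P$ and $U$ of a step, the program nodes have the rates of that step.
- *Seeding rule.* In mode $2$, if exactly one twin is in $S$ and the program part of $S$ is contained in $\{\mu_0\}$, then $\mu_0$ has rate $\gamma_2/10$.

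**Lemma 2.** *These rules define a drift table. For every step, $(P\cup\{o_3\},\,U\cup\{o_1,o_3\})$ is a phase. So are $(\{o_2,o_2'\},\{o_2,o_2',o_3\})$ and, for either twin $o$, $(\{o,o_3\},\{o,o_3,\mu_0\})$.*

*Proof:* Let $\phi\ne\psi$ be steps with $P_\phi\subseteq U_\psi$. We claim that $\psi$ has a falling node outside $U_\phi$. If $\phi$ belongs to instruction $q$, then $\mu_q\in U_\psi$, so $\psi$ belongs to $q$ or to a predecessor of $q$.

Suppose $\psi$ belongs to $q$. It cannot come after $\phi$, since the node removed by $\phi$ is absent later. Nor can the two be the different versions of step (5). So $\psi$ comes earlier, and the node it removes is outside $U_\phi$.

Suppose $\psi$ belongs to a predecessor. If it is a last step, it pops the predecessor's marker, which $q$ does not push. Otherwise it is step (2), (3) or (4) of a TEST. Then $q$ is a NOP, and $U_\phi$ contains neither the tested stack nor the rival marker. This proves the claim.

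A falling node of $\psi$ lies in $P_\psi$. By the claim, no set lies between $P$ and $U$ for two different steps, so $F$ is well defined. The conditions on a drift table and (P1) are immediate.

To check (P2) for $\phi$, first let $S$ be a support in mode $3$ governed by another step $\psi$. A falling node outside $U_\phi$ contributes $-1$, and every other node outside $U_\phi$ contributes at most $64\delta=1/(2m)$. The large rates cause no exception. If $\psi$ uses them, then $\phi$ is a later step of the same MOVE, and the nodes concerned lie in $U_\phi$.

In all remaining cases, including those for the last two kinds of phase, every node outside the phase's set $U$ has its default rate. At least one of them is non-empty, so (P2) holds. ∎

The next lemma does not require the program to be in a meaningful state.

**Lemma 3.** *Suppose the initial queues are $O(N)$. W.h.p., the following hold at all times $O(N)$ after $t_0$.*

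*(i) Suppose that at some time the nodes of clock class $k-1$ are $O(\Delta)$ and the largest node of class $k$ has size $y$. Then class $k$ becomes empty after $\Theta(y)+O(\Delta)$ frames, and each node of class $k+1$ gains $\Theta(y)+O(\Delta)$. After the first $O(\Delta)$ of these frames, the nodes of class $k-1$ are $O(\log^2N)$, and any $\ell$ consecutive checkpoints include at most $4\varepsilon\ell+O(\log^2N)$ outside mode $k$.*

*(ii) Every program node satisfies*
$$X_i\le\tfrac14(X_{o_1}+X_{o_3})+O(\log^2N)\tag{6}$$
*once it has been empty after $t_0$, and in any case after a time $O(N)$.*

*Proof:* While class $k$ is non-empty, class $k-1$ has its default rates, and the mode is $k$ unless class $k-1$ is non-empty. Apply (3) to the sum over class $k-1$. This sum reaches zero within $O(\Delta)$ frames. Applying (3) from its most recent zero bounds it by $O(\log^2N)$ afterwards. A further application bounds the number of checkpoints outside mode $k$. The rest of (i) follows from (3) and the rates in mode $k$.

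For (ii), let $i\in S$ and consider $F_i-(F_{o_1}+F_{o_3})/4$. It is at most $-1/2$ in modes $0$ and $1$, at most $\gamma_2/10-\gamma_2/4$ in mode $2$, and at most $4G-\Lambda/4+1/4$ in mode $3$. So it never exceeds $-\gamma_2/10$. Apply (3) from the last time node $i$ was empty, or from $t_0$ if there is no such time. ∎

### C. The reduction

A state is *ready with size $N$* if $X_{o_1}=N$, the other clock nodes and $H$ are at most $N^{0.01}$, and every program node is at most $N/3$.

**Theorem 3.** *Start from a ready state with size $N$. With probability $1-O(N^{-0.1})$, the network reaches a ready state with size $N'$ within $O(N)$ frames, and its backlog is $\Omega(N)$ throughout. Here $N/8\le N'\le N/2$ if $\mathcal M$ halts from $(x,0)$, and $2N\le N'\le8N$ otherwise.*

*Proof:* *Reset.* By Lemma 3(i) and (3), $o_1$ empties after $(1+O_F(\varepsilon))N$ frames. The twins hold more than $L$ packets from time $O(\Delta)$ on, and they reach size $(1+O_F(\varepsilon))N$. Program nodes have their default rates in mode $1$. So each empties before time $N/2$ and is $O(\log^2N)$ for the rest of the reset.

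*Seed.* Apply Theorem 2 to the phase in which both twins fall. By Lemma 1, with probability $1-O(N^{-0.1})$, the surviving twin ends with size between $N^{0.4}$ and $O(N^{0.55})$. Apply Theorem 2 again, to the seeding phase. At its end, $o_3$ has size $(1+O_F(\varepsilon))\gamma_2N$, and $\mu_0$ has a size $\sigma$ with
$$\sigma=\Omega(N^{0.4}),\qquad\sigma=O(N^{0.55}).$$
All other data nodes, and $H$, are at most $\Delta$.

*Run.* Apply Theorem 2 to successive steps, until one ends with $X_{o_3}<N^{0.1}$. Count the initialization as move $0$. We show by induction on the steps that the program runs correctly and that, during move $k$, all completed step durations, all stored cells and all program nodes present at the start of a step lie between
$$\Omega\big(\sigma(G\delta^2/2)^{2k}\big)\quad\text{and}\quad O\big(\sigma G^{2k}\big).\tag{7}$$
In particular, the hypotheses of Theorem 2 continue to hold.

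For counter cells, (7) follows from the factors by which a subroutine multiplies them. Any other popped quantity has grown at a rate of at most $3\delta$, so it is at most $\sigma$ plus the elapsed time of the run. A step therefore at most triples this sum and adds at most twice the largest counter cell. Since $G^2\ge2\cdot3^J$, the elapsed time through move $k$ is $O(\sigma G^{2k})$. This gives all the upper bounds.

For the lower bounds, a step of duration $t$ leaves each of its rising nodes, and any cell it writes, with size $\Omega(t)$. The winner of a race is at least a constant times the tested cells. Each duration is comparable to one of these quantities. Tracing back a bounded number of steps leads to $\sigma$, or to a counter cell of the current or previous move. This gives the lower bounds.

By (4) and (7), a step in move $k$ introduces relative errors of at most
$$O\!\left(\frac{(\sigma G^{2k})^{0.6}+N^{0.02}}{\sigma(G\delta^2/2)^{2k}}\right)=O(\sigma^{-0.4}2^{-k}),$$
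because $G^{0.8}\ge8\delta^{-4}$. This bound also covers the residue of a popped node and the initial content of a pushed node. The errors sum to $o(1)$ over the whole run. Hence (5) holds up to $o(1)$, every TEST is correct, and the induction closes. There are $O(\log N)$ steps, so all applications of Theorem 2 succeed w.h.p.

*Outcome.* Node $o_3$ falls at rate $1+O_F(\varepsilon)$ in every step. By Lemma 3(i), it empties $O(N^{0.1})$ frames after we stop following the program. So the run lasts $(1+O_F(\varepsilon))\gamma_2N$ frames.

If $\mathcal M$ halts, HALT is entered after $O(\sigma)=o(N)$ frames. Then $o_1$ ends with size $(1+O_F(\varepsilon))\Lambda\gamma_2N$, which is close to $N/4$. Otherwise HALT is never entered, and $o_1$ ends with size close to $16\Lambda\gamma_2N=4N$. Lemma 3 shows that the final state is ready. Some clock node has size $\Omega(N)$ throughout. ∎

We can now prove the main result.

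**Theorem 4.** *There is an integer $n$ with the following property. Given $x\ge1$ and a rational $\eta>0$, one can compute a framed network with $n$ nodes, $K=2$, rational parameters and $\sum_i\lambda_i<\eta$. This network is stable if $\mathcal M$ halts from $(x,0)$, and divergent otherwise.*

*Hence, for each fixed $\eta$, stability of such networks is undecidable. Moreover, there are a stable and a divergent such network with the same $r$, $p_1,\dots,p_n$ and $\lambda_1,\dots,\lambda_n$.*

*Proof:* Apply Theorem 1 to the table above, with $\varepsilon\le\eta$ sufficiently small. The number of nodes does not depend on $x$ or $\eta$.

Suppose $\mathcal M$ does not halt. By Theorem 1(c), a ready state with arbitrarily large size $N$ is reachable from the empty state. Apply Theorem 3 repeatedly. The failure probabilities sum to $\sum_kO((2^kN)^{-0.1})$, which is below $1/2$ for large $N$. If no failure occurs, the sizes grow geometrically, and the backlog stays above a constant times the elapsed time. So the empty state is transient. It is reachable from every state, so all states are transient, and the network is divergent.

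Suppose $\mathcal M$ halts. Start from any state whose *mass* $H+\sum_iX_i$ equals a large number $N$. W.h.p., (3) and (6) hold after $O(N)$ frames. While all three clock classes are non-empty, all rates are the default ones. So within $O(N)$ further frames some clock class is empty.

If the clock nodes then total at most $N/(4m)$, (6) shows that the mass is at most $N/4$. Otherwise apply Lemma 3(i) to successive classes. After the first application, the next class has size $\Theta(N)$. After at most three more, $o_3$ has just emptied and, by (6), the state is ready with size $\Theta(N)$. A bounded number of applications of Theorem 3 then reduces the mass to at most $N/4$.

Thus there is a constant $C_0$ such that, with probability $1-o(1)$, the mass falls to $N/4$ within $C_0N$ frames. Stop at that time, or at $C_0N$ if it has not occurred. Increments are bounded, so the expected mass at the stopping time is at most $N/2$ for all $N$ above some $N_0$.

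Iterating, the finite set of states with mass at most $N_0$ is reached in expected time at most $2C_0N$. The empty state is reachable from each state in this set. It is therefore reached in finite expected time from every state, and the network is stable.

Finally, choose one halting and one non-halting input, and use the same sufficiently large $T$ for both. Theorem 1(d) gives the last assertion. ∎

The QBD test of [1] consists of finitely many polynomial equations and inequalities computed from the network parameters. Every test of that form is decidable, by Tarski's decision procedure for the real numbers [18]. By Theorem 4, no refinement of that form is exact for all networks in the model, however many phases it uses. The last assertion of Theorem 4 also shows that a D-MAP cannot in general be replaced by a Bernoulli process of the same rate.

## VI. Conclusion

We showed that stability of buffered slotted Aloha on a single collision channel is undecidable when $K=2$ and the arrivals are independent periodic D-MAPs. A fixed number of nodes and an arbitrarily small load suffice. Arrival timing supplies approximate drifts, and symmetry between saturated nodes supplies exact storage. Repeated restarts from a noise-sized seed handle arbitrary initial states.

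The construction uses very many nodes, a large backoff factor and synchronized periods. It does not settle the problem for Bernoulli or aperiodic arrivals, for $K=1$, or for $r=2$. Nor does it conflict with the numerical accuracy reported in [1] for small networks.

## Appendix: Proof of Theorem 1

We first prove four lemmas. Time is again counted in slots. All implied constants are explicit and depend only on $F$, so "sufficiently large $T$" is an effective condition. In one frame the control nodes receive $O(T^6r)$ packets. The logic segment has $O(T^{13})$ rounds, and $L=Tr^2+O(pT^2r^2)$.

**Lemma 4.** *Let a control node $v$ at stage $0$ or $1$ have $\ell\le r^{3/2}$ packets to send, either queued or arriving as a burst. Suppose no other node receives packets, no other control node is non-empty at stage $0$, and $k$ other control nodes are at stage $1$. With probability at least $(k+1)^{-2n}-O(p)$, node $v$ delivers these packets within $\ell+Tr$ slots, while no sleeping node transmits and no other node's stage decreases.*

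*Proof:* The probability that a sleeping node transmits in $2r^{3/2}$ slots is $O(r^{-1/2})$. While $v$ is at stage $0$, it transmits in every slot, so nobody else succeeds.

Call a period in which $v$ is at stage $1$ a *gap*. A gap is *good* if $v$ succeeds at its next attempt, before any other stage-$1$ node transmits. In each slot of a gap, $v$ succeeds with probability $(1-O(p))/r$. The probability that $v$ collides or another stage-$1$ node transmits is at most $(k+O(p))/r$. So each gap is good with conditional probability at least $1/(k+1)-O(p)$.

Every collision of $v$ raises the stage of another awake node. If the gaps are good, there are therefore at most $2n$ of them. Their total length exceeds $Tr/2$ with probability $e^{-\Omega(T)}$. ∎

**Lemma 5.** *From any state, with probability $1-e^{-\Omega(T)}$, the free period empties all control nodes or delivers at least $r^{3/2}$ of their packets. If all control nodes are empty at its end, the next checkpoint is clean with probability $1-O(p)$.*

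*Proof:* Divide the free period into blocks of $2r^2$ slots, and consider a block that starts with $H>0$. If no control node is awake, one of them succeeds within $r^2$ slots with probability $\Omega(1)$. It is then empty or awake. If several control nodes are non-empty at stage $0$, they collide at once and move to stage $1$. In each case, unless a node has just emptied, Lemma 4 applies to an awake control node of lowest stage.

So with conditional probability $\Omega(1)$, the block empties a control node or delivers $r^{3/2}$ control packets. There are no arrivals, so $n$ such blocks suffice. A Chernoff bound gives the first assertion.

For the second, apply Lemma 4 to $z$ with $k=0$. On the event of that lemma, a data node still awake when $z$ finishes has transmitted in at most one of the slots in which $z$ transmitted. There are at least $R$ such slots, and an awake data node transmits with probability at least $p/r$ in each. This has probability $e^{-\Omega(T)}$. A sleeping node transmits in the rest of the segment with probability $O(R/r^2)$. ∎

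**Lemma 6.** *Suppose no node is awake at the start of a round $(v,v',\ell)$ of the frame. Outside an event of probability $O(R/r^2)$, no sleeping node transmits and every empty node ends the round empty, except that $v'$ may fall asleep if both $v$ and $v'$ were empty. In that case, $v'$ falls asleep with probability $\Omega(p_v^3)$ in an inhibition round, and $p_{v'}\ell/r+O(p^2)$ in a release round.*

*Proof:* A sleeping node transmits during the round with probability $O(R/r^2)$. If only one of $v,v'$ is empty, it then sends its packets undisturbed.

If both are empty, $v'$ transmits at most twice before it is empty or asleep. So $v$ falls asleep only if its stage-$1$ transmission coincides with the second transmission of $v'$. This has probability $O(1/r)$. There are at most three waits at stage $1$, and $\ell=O(r)$. Hence all activity ends within $R$ slots with probability $1-e^{-\Omega(T)}$.

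In an inhibition round, the first slot is a collision with probability $p_v$. Node $v$ retransmits first with probability $\Omega(p_v)$, and then remains non-empty for at least $r-1$ slots. Node $v'$ retransmits in these slots with probability $\Omega(1)$, and this is a collision with probability $p_v$.

In a release round with $\ell>0$, the first transmission of $v'$ occurs within $T/p$ slots with probability $1-e^{-\Omega(T)}$, and it is a collision. Node $v$ retransmits first with probability $1-O(p)$. It then sends $\ell-O(T/p)$ packets consecutively. Node $v'$ falls asleep exactly when it transmits during them, which has probability $p_{v'}\ell/r+O(p^2)$. ∎

Consider a frame that starts in a clean state with support $S$. Call it *typical* if all of the following hold before the free period:

- no sleeping node transmits;
- every empty node sends its delivery and loading bursts within their windows;
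- no exceptional event of Lemma 6 occurs;
- every inhibition by an empty node leaves its target asleep.

By Lemma 6 and Chernoff bounds, the frame is typical with probability $1-O(p^2T^2)$. The largest term comes from a sleeping data node transmitting during delivery.

In a typical frame, $h_i$ stays empty exactly when $i\in S$. Hence $g_{S'}$ stays empty exactly when $S'=S$, and $a_S$ is the only $a$-node that falls asleep. At the start of the free period no node is awake. Node $a_S$ holds its loading burst and $O(T)$ further packets, and every other control node holds $O(Tr)$ packets.

**Lemma 7.** *For $i\in S$, let $Y$ be the number of packets that $i$ would deliver in the free period if its backlog were unlimited. Conditionally on a typical frame,*
$$\mathbb EY=W_i-uF_i(S)+O(p^2r^2).$$

*Proof:* Measure time in units of $r^2$ slots, and put $j=j(i)$. The first transmission times of the sleeping nodes are independent and geometric. Up to negligible discretization errors, the time $s$ for node $i$ has density $p_i(1+O(pT))$ on $[0,T]$. The time $s'$ for $a_S$ has density $e^{-s'}$.

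Condition on $s$. We may discard events of total probability $O(pT)$, at a cost of $O(p^2T^2r^2)$ in the conditional mean of $Y$. Indeed, $i$ transmits more than $2p_iTr^2$ times only with exponentially small probability. Discard the events that another data node transmits, that $i$ transmits after falling asleep again, or that two first transmissions are within $2R$ slots of each other.

A control node that wakes while $i$ sleeps simply empties. Consider one that wakes with $\ell$ packets while $i$ is at stage $0$. Its first transmission succeeds with probability $1-O(p)$. Unless it finishes earlier, it collides with $i$ within $T/p$ slots and then retransmits first, again with probability $1-O(p)$. It then puts $i$ to sleep exactly when $i$ transmits during its remaining packets. This has probability
$$1-\exp(-p_i\ell/r)+O(p).$$
Within $2R$ slots the control node is empty and $i$ is asleep or back at stage $0$, except with probability $e^{-\Omega(T)}$.

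For control nodes other than $a_S$, the displayed probability is $O(pT)$, and we discard that event too. For $a_S$, by (1), it averages to $\theta+O(p)$, where $\theta=\kappa_j+cF_i(S)/j^2$. While undisturbed at stage $0$, node $i$ succeeds with probability $p_i$ per slot. Therefore
$$\mathbb E[Y\mid s]=p_ir^2\Big(T-s-\theta\int_s^T(T-s')e^{-s'}ds'+O(pT^2)\Big).$$
Integrate over $s$, using $\int_0^Ts'(T-s')e^{-s'}ds'=T+O(1)$ and $pT^3\le1$. This gives
$$\mathbb EY=p_i^2r^2\big(T^2/2-\theta T+O(1)\big),$$
which is the assertion. ∎

*Proof of Theorem 1:* Parts (b) and (d) follow from the construction, since the total load is $O(p^2T)$.

For (c), only non-empty control nodes at stage $0$ are forced to transmit. After the first slot of a free period there is at most one of them. With positive probability, the nodes then empty one at a time, with a success in every slot. The free period is longer than the total number of arrivals in a frame by more than one slot, so repeating this empties the network. Since $p_i<1$ for data nodes, a chosen one can instead stay silent throughout. This proves (c).

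For (a), first consider $\Psi$. If $H\ge r^{3/2}/2$, the first assertion of Lemma 5 gives $\mathcal D\Psi\le-2+o(1)$. In any other state that is not clean, the two assertions together give the same bound.

From a clean state, the frame is typical and the free period empties the control nodes, except with probability $O(p^2T^2)$. A data node transmits in the free period with probability $O(pT)$, and clearing then fails with probability $O(p)$. If none transmits, clearing fails with probability $O(R/r^2)$. Hence
$$\mathcal D\Psi\le-1\ \text{ if not clean},\qquad 0\le\mathcal D\Psi=O(T^{-6})\ \text{ if clean}.\tag{8}$$

Fix a data node $i$ and put $b=p_iTr^2/8$. Define $\varphi^\pm(0)=0$ and, for $Q>0$,
$$\varphi^+(Q)=Q+16b,\qquad\varphi^-(Q)=\max\{Q,(Q+b)/2\}.$$
From any state, $\varphi^\pm(Q_i)$ changes by $O(pTr^2)$ in a frame, except with exponentially small probability. From a clean state, atypical frames therefore contribute only $O(p^3T^3r^2)=O(p^2r^2)$ to its drift. We claim that in a clean state
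$$\mathcal D\varphi^+\le uF_i^+(S)+O(p^2r^2),\qquad\mathcal D\varphi^-\ge uF_i(S)-O(p^2r^2).\tag{9}$$

*Case $i\notin S$.* By Lemma 6, node $i$ is put to sleep by its release round and stays asleep with probability $16cF_i(S)p/j(i)+O(p^2T^2)$. It then holds $O(1)$ packets, so $\varphi^+=16b+O(1)$ and $\varphi^-=b/2+O(1)$. Otherwise it ends empty, apart from an event of probability $O(p^2T^2)$. Multiplying gives $32uF_i(S)$ and $uF_i(S)$, up to $O(p^2r^2)$.

*Case $i\in S$.* Node $i$ receives $W_i+O(T^{13}r)$ packets before the free period. In that period it delivers $Y$ packets or empties. Except with exponentially small probability, $Y\le16b$, and then $\varphi^+$ decreases by at least $Y$ in either event. Lemma 7 gives the bound for $\varphi^+$.

If $Q_i\ge b$, then $\varphi^-$ changes by at least $W_i-Y-2R$ in a typical frame, and Lemma 7 applies again.

If $0<Q_i<b$, the node transmits during the frame with probability at most $(1+o(1))p_iT$, and then $\varphi^-$ loses at most $b$. Otherwise $\varphi^-$ gains at least $W_i/2$. The drift is thus at least $(\frac14-\frac18-o(1))p_i^2T^2r^2$, which exceeds $uF_i(S)$. This proves (9).

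Finally, set
$$Z_i^\pm=\varphi^\pm(Q_i)/u\pm T^5\Psi .$$
In a clean state, (8) and (9) give (2) with error $O(1/T)$. In any other state, $|\mathcal D\varphi^\pm|/u=O(T^4)$, which is outweighed by $T^5\mathcal D\Psi\le-T^5$. The remaining properties of $Z_i^\pm$ follow from the definition. ∎
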